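# A Cheeger Inequality that Interpolates between Clustering and Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gromov-Wasserstein reduction summarizes a dataset by $n$ prototypes in dimension $d$. For Laplacian eigenmaps, increasing $n$ leads from normalized cut to the spectral embedding. We bound the loss along this path. Suppose that the $d$-th normalized Laplacian eigenvalue of a weighted graph is at most $\lambda\in(0,1/2]$, and let $n>d\ge2$. Then the graph has a coarsening with at most $n$ nodes whose $d$-th eigenvalue is at most a universal constant times
$$\frac dn\sqrt{\lambda\log d}\;+\;\lambda\;+\;\frac{\lambda\log d}{\log\big(2+\frac{\log n}{\log d\,\log(1/\lambda)}\big)}.$$
When $\lambda\le\log^{-2}(4d)$, a single graph attains this order for all $n>d$, even for the mean of the first $d$ eigenvalues, which is the Gromov-Wasserstein objective up to an affine change. The proofs rest on a dimension-free localization theorem, an identity for random spanning forests, and a logarithmic Sobolev inequality involving the nuclear norm of the Jacobian.

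## 1 Introduction

A dataset can be summarized by merging its samples (*clustering*) or by describing each sample with fewer coordinates (*dimensionality reduction*, DR). Van Assel, Vincent-Cuaz, Vayer, Flamary and Courty [1] combine the two in one semi-relaxed Gromov-Wasserstein (GW) problem, whose output is a set of $n$ prototypes in $\mathbb R^d$. They identify its extreme cases and argue experimentally for the intermediate ones. This raises a quantitative question: how much of the quality of an embedding survives when only $n$ prototypes are allowed?

For spectral methods, Cheeger inequalities answer this question at one end. They compare the best clustering into about $d$ groups with the $d$-dimensional eigenmap, and the loss is a square root. At the other end, where every sample is a prototype, nothing is lost. We study the range in between.

**Contributions.** In Section 2 we identify the GW version of Laplacian eigenmaps with a graph coarsening problem. Theorem 1 bounds its value for every graph and every $n>d$. The bound controls the $d$-th eigenvalue itself, uses no eigenvalue of higher index, and does not depend on the sample size. For $\lambda\le\log^{-2}(4d)$ it is optimal up to a universal constant, jointly in $n$, $d$ and $\lambda$. Section 3 also presents the three tools behind it, and a single coarsening that preserves each of the first $d$ eigenvalues down to a prescribed floor. Proofs are in the appendices.

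Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and logarithms are natural.

## 2 Spectral Reduction via Graph Coarsening

**Graphs and coarsenings.** A *graph* on $V=\{1,\dots,N\}$ is a symmetric matrix $W\ge0$ with total sum $1$ and positive degrees $h=W\mathbf 1$. Loops are allowed. Let $\mathbf D=\operatorname{diag}(h)$ and $\mathbf L=I-\mathbf D^{-1}W$. For a scalar or vector-valued function $f$ on $V$, put
$$\|f\|^2=\sum_xh_x|f_x|^2,\qquad \mathcal E(f)=\frac12\sum_{x,y}W_{xy}|f_x-f_y|^2,\qquad R(f)=\frac{\mathcal E(f)}{\|f\|^2}.$$
The eigenvalues $0=\lambda_1\le\dots\le\lambda_N\le2$ of $\mathbf L$ are the min-max values of $R$.

A partition $\pi$ of $V$ defines the *coarsening* $W^\pi$, whose nodes are the parts and whose weights are $W(S,S')=\sum_{x\in S,y\in S'}W_{xy}$. Its eigenvalues are the min-max values of $R$ on functions that are constant on the parts. They are at least those of $W$, and they do not increase under refinement. For $2\le d\le\min(n,N)$, define
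$$\lambda_d^{(n)}=\min_{d\le|\pi|\le n}\lambda_d(W^\pi),\qquad \Lambda_d^{(n)}=\min_{d\le|\pi|\le n}\frac1d\sum_{j\le d}\lambda_j(W^\pi)\;\le\;\lambda_d^{(n)}.$$

The conductance of a set is $\phi(S)=W(S,V\setminus S)/h(S)$. The normalized cut value [2] is $\mathrm{Ncut}_k=\min_{|\pi|=k}\sum_{S\in\pi}\phi(S)$. Taking traces shows that $d\Lambda_d^{(d)}=\mathrm{Ncut}_d$. At the other end, $d\Lambda_d^{(N)}=\lambda_1+\dots+\lambda_d$ is the optimal value of Laplacian eigenmaps [3].

**Gromov-Wasserstein formulation.** Let $\mathcal U_n(h)=\{T\in\mathbb R_+^{N\times n}:T\mathbf 1=h\}$ be the set of semi-relaxed couplings [4]. We take the model of [1] with quadratic loss and the lazy random walk kernel $C_X=\mathbf D^{-1}(\mathbf D+W)\mathbf D^{-1}$. The orthogonality constraint of Laplacian eigenmaps is weighted by the masses of the prototypes $z_1,\dots,z_n\in\mathbb R^d$, which are the rows of $Z$:
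$$\min_{T\in\mathcal U_n(h)}\ \ \min_{Z^\top\operatorname{diag}(T^\top\mathbf 1)Z=I_d}\ \ \sum_{x,y,k,l}\big([C_X]_{xy}-\langle z_k,z_l\rangle\big)^2T_{xk}T_{yl}.\tag{GW-LE}$$

**Proposition 1.** *Let $2\le d\le\min(n,N)$. Problem (GW-LE) has an optimal coupling that is a hard clustering, and its value is $\sum_{x,y}[C_X]_{xy}^2h_xh_y-3d+2d\,\Lambda_d^{(n)}$.*

This is a rank-constrained analogue of [1, Theorem 1]. It reduces our question to estimating $\Lambda_d^{(n)}$.

## 3 The Cost of Joint Clustering and Dimensionality Reduction

**The interpolating inequality.** Set
$$\mu=\frac{\log n}{\log d\,\log(1/\lambda)},\qquad \Psi(n,d,\lambda)=\frac dn\sqrt{\lambda\log d}+\lambda+\frac{\lambda\log d}{\log(2+\mu)}.$$

**Theorem 1.** *Let $d\ge2$ and $0<\lambda\le1/2$.*

*(i) Every graph with $\lambda_d\le\lambda$ satisfies $\lambda_d^{(n)}\le C\,\Psi(n,d,\lambda)$ for all $n>d$.*

*(ii) If $\lambda\le\log^{-2}(4d)$, some graph with $\lambda_d\le\lambda$ satisfies $\Lambda_d^{(n)}\ge c\,\Psi(n,d,\lambda)$ for all $n>d$.*

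In the range of (ii), the worst case of both quantities therefore has three regimes.

| Number of prototypes | Worst-case order |
|---|---|
| $d<n\le d/\sqrt{\lambda\log d}$ | $(d/n)\sqrt{\lambda\log d}$ |
| $d/\sqrt{\lambda\log d}\le n\le(1/\lambda)^{\log d}$ | $\lambda\log d$ |
| $n\ge(1/\lambda)^{\log d}$ | $\lambda+\lambda\log d/\log(2+\mu)$ |

The square root loss first decays in inverse proportion to $n$. A long plateau follows. After it, a bound $K\lambda$ with $C\le K\le c\log d$ is reached when $\log n=d^{\Theta(1/K)}\log d\,\log(1/\lambda)$.

**Keeping the exact index.** Geometric rounding of an eigenmap usually loses a constant fraction of its dimensions. The next theorem shows that these dimensions can be supplied in advance, at a cost independent of $d$. For $S\subset V$, let $\mathcal N_S(t)$ be the largest dimension of a space of functions supported in $S$ on which $R\le t$.

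**Theorem 2.** *For every integer $M\ge2$ there is a constant $C_M$ with the following property. If a graph has $\lambda_d\le\lambda$ with $\lambda>0$, then there are $s\in\{0,\dots,d\}$ and disjoint sets $U_0,\dots,U_s$ such that*
$$\mathcal N_{U_a}(C_M\lambda)\ge1\quad(1\le a\le s),\qquad \mathcal N_{U_0}(C_M\lambda)\ge M(d-s).$$

Two consequences concern graphs with an eigengap, and all eigenvalues at once.

**Corollary 1.** *If $2\le d<N$ and $\lambda_{d+1}>C\lambda_d>0$, then $\lambda_d^{(n)}\le C\big(\lambda_d+\frac dn\sqrt{\lambda_d}\big)$ for all $n>d$.*

**Corollary 2.** *Let $2\le d\le N$, let $k\ge1$ be an integer and let $0<\lambda_*\le1/2$. Every graph has a partition $\pi$ with*
$$\log|\pi|\le C(k+\log d)\,d^{1/k}\log^2(1/\lambda_*)\quad\text{and}\quad\lambda_j(W^\pi)\le Ck\max(\lambda_j,\lambda_*)\ \text{ for all }j\le d.$$

**Two obstructions.** With few prototypes, a good reduction always contains a good clustering.

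**Theorem 3.** *For every graph and all $2\le k\le d\le\min(n,N)$,*
$$\mathrm{Ncut}_k\le\frac{n-k+1}{d-k+1}\;d\,\Lambda_d^{(n)}.$$

With many prototypes, the obstruction is that a map with few values has a Jacobian of small nuclear norm $\|\cdot\|_*$ at some smoothing scale. This limits the entropy of its covariance.

**Theorem 4.** *Let $G:\mathbb R^{d'}\to\mathbb R^d$ be smooth and bounded, with bounded derivatives of all orders. Under the standard Gaussian measure, let $\rho=\mathbb E\,GG^\top$, $K\ge\mathbb E\|\nabla G\|_F^2$ with $K>0$, and $B\ge\mathbb E\,|G|\,\|\nabla G\|_*$. Then*
$$\mathbb E\,|G|^2\log|G|^2-\operatorname{Tr}(\rho\log\rho)\le8K+4K\log(1+B/K).$$

**Related work.** The framework of [1] is developed further in [5]. Beier and Eckstein [6] obtain GW quantization rates for Euclidean data. The coarsening literature [7, 8, 9] bounds spectral errors in terms of quality measures of a given coarsening. Theorem 1 concerns the quality that can be reached on every graph.

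The closest results are the higher-order Cheeger inequalities, which correspond to $n\approx d$. Lee, Oveis Gharan and Trevisan [10] find $d$ disjoint sets of conductance $O(d^2\sqrt{\lambda_d})$, and also of conductance $O(\sqrt{\lambda_{2d}\log d})$. Louis, Raghavendra, Tetali and Vempala [11] prove a version of the second bound. Li [12] recently obtained the sharp bound $O(\sqrt{\lambda_d\log d})$. Our construction at $n=d+1$ gives such sets, so this endpoint is Li's theorem.

Several ideas are borrowed. Radial projection, isotropy and random projection come from [10], and Gaussian rounding from [11]; see also [13] for a version with buffers. Improving cuts at a single threshold and then counting local eigenvalues are ingredients of [12]. Step functions enter Cheeger inequalities in [14], which contains the case $k=d=2$ of Theorem 3 up to a constant. Our proof of that theorem uses the forest measure studied in [15] and a symmetric polynomial estimate familiar from volume sampling [16]. Theorem 4 follows the semigroup method [17]. Other matrix logarithmic Sobolev inequalities have a dimensional defect [18] or use the Fisher information in place of the energy [19].

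## 4 Concluding Remarks

For Laplacian eigenmaps, we have determined up to constants the worst-case cost of using $n>d$ prototypes, provided that $\lambda\le\log^{-2}(4d)$. For larger $\lambda\le1/2$ the upper bound remains valid, but we do not prove that it is optimal. We also do not know whether the second factor $\log(1/\lambda_*)$ in Corollary 2 is needed. The neighbor embedding objectives of [1], which use the Kullback-Leibler loss, are not covered by these arguments.

## A Framing (GW-LE) as Graph Coarsening

*Proof of Proposition 1.* Under the constraint on $Z$, the objective equals
$$\sum_{x,y}[C_X]_{xy}^2h_xh_y+d-2\operatorname{Tr}(Z^\top T^\top C_XTZ).$$
The matrix $C_X$ is positive semidefinite. Let $t_k$ be the columns of $T$. If at least $d$ of them are nonzero, Ky Fan's principle shows that the maximum of the trace over $Z$ is
$$\sigma(T)=\max_\Pi\sum_k\frac{|\Pi C_X^{1/2}t_k|^2}{\mathbf 1^\top t_k}.$$
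Here $\Pi$ ranges over orthogonal projections of rank $d$, and $0/0=0$.

Each summand is convex and positively homogeneous in $t_k\ge0$. Thus $\sigma$ is maximized at a vertex of $\mathcal U_n(h)$, that is, at a hard clustering $\pi$. Splitting a cluster does not decrease $\sigma$, so we may assume $|\pi|\ge d$. Then $T^\top C_XT=\operatorname{diag}(T^\top\mathbf 1)+W^\pi$, whence $\sigma(T)=\sum_{j\le d}(2-\lambda_j(W^\pi))$. ∎

## B Localization without Loss of Index

**Preliminaries.** If the functions $f_a$ have disjoint supports, each edge meets at most two of these supports. Hence
$$\mathcal E\Big(\sum_af_a\Big)\le2\sum_a\mathcal E(f_a),\qquad \mathcal N_{\bigcup_aS_a}(2t)\ge\sum_a\mathcal N_{S_a}(t)\ \text{ for disjoint }S_a.\tag{1}$$
By Cauchy-Schwarz,
$$\frac12\sum_{x,y}W_{xy}|f_x^2-f_y^2|\le\sqrt{2\mathcal E(f)}\,\|f\|.\tag{2}$$

A *frame* of a $p$-dimensional space of functions is a map $F:V\to\mathbb R^p$ whose coordinates form an orthonormal basis of that space. Write $F_x=\alpha_x\theta_x$ with $\alpha_x=|F_x|$ and $|\theta_x|=1$, and give $x$ the *mass* $\nu_x=h_x\alpha_x^2$. The total mass is $p$. For every unit vector $u$ and $\eta<1$,
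$$\sum_x\nu_x\langle\theta_x,u\rangle^2=1,\qquad \nu\{x:|\theta_x-u|\le\eta\}\le\frac1{1-\eta^2}.\tag{3}$$
The second bound follows from the first, since $\langle\theta,u\rangle^2\ge1-|\theta-u|^2$.

We have $|F_x-F_y|^2=(\alpha_x-\alpha_y)^2+\alpha_x\alpha_y|\theta_x-\theta_y|^2$. Let $\Phi$ be a possibly random map on the sphere with $|\Phi|\le1$ and $\mathbb E|\Phi(\theta)-\Phi(\theta')|^2\le K|\theta-\theta'|^2$, where $K\ge1$. The bound
$$|\alpha_x\Phi(\theta_x)-\alpha_y\Phi(\theta_y)|\le|\alpha_x-\alpha_y|+\min(\alpha_x,\alpha_y)\,|\Phi(\theta_x)-\Phi(\theta_y)|$$
gives, edge by edge,
$$\mathbb E\,\mathcal E(\alpha\Phi(\theta))\le2K\,\mathcal E(F).\tag{4}$$
For a given radius $\eta$, we use the cutoff $\chi_u(\theta)=\min\{1,(2-|\theta-u|/\eta)_+\}$.

**Lemma 1.** *For $f\ne0$ and an integer $\ell\ge1$, there is a function $g\ne0$, supported in the support of $f$ and with at most $\ell$ nonzero values, such that $R(g)\le e^2\big(4R(f)+\sqrt{2R(f)}/\ell\big)$.*

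*Proof.* For $t>0$ let $g_t(x)=\ell^{-1}\#\{0\le i<\ell:|f_x|\ge te^{i/\ell}\}$. Since $g_t(x)=1$ for $t\le|f_x|/e$, we have $\int_0^\infty\|g_t\|^2\,2t\,dt\ge e^{-2}\|f\|^2$.

Suppose $a=|f_x|>b=|f_y|$. Then $\int_0^\infty|g_t(x)-g_t(y)|\,2t\,dt\le a^2-b^2$, and
$$|g_t(x)-g_t(y)|\le\min\{1,\ \ell^{-1}+\log(a/b)\}\le\ell^{-1}+2(a-b)/a.$$
So the integral of the squared difference is at most $(a^2-b^2)/\ell+4(a-b)^2$. Sum over the edges, apply (2), and choose the best $t$. ∎

**Lemma 2.** *There are constants $A_j$, nondecreasing in $j$, such that if $\mathcal N_S(t)\ge j$, then $S$ supports $j$ nonzero functions with disjoint supports and $R\le A_jt$.*

*Proof.* Take a frame of dimension $j$ and $\eta^2=1/(32j)$. Suppose that fewer than $j$ centers have been chosen on the sphere. By (3), the directions within $4\eta$ of them have mass at most $(j-1)/(1-\frac1{2j})\le j-\frac12$. The remaining directions are covered by at most $(3/\eta)^j$ balls of radius $\eta$ centered among them. One of these balls has mass at least $\frac12(\eta/3)^j$, and we add its center.

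We obtain $j$ centers $u$ at mutual distance more than $4\eta$. The functions $\alpha\chi_u(\theta)$ have disjoint supports and squared norms at least $\frac12(\eta/3)^j$. By (4), their energies are at most $2\eta^{-2}jt$. ∎

**Lemma 3.** *Let $G\ne0$ be vector-valued, and put $\Delta(G)=\sum_{x,y}h_xh_y\langle G_x,G_y\rangle^2$. Let $Q$ be a nonnegative quadratic form on the span of the coordinates $G^a$, and put $Q(G)=\sum_aQ(G^a)$. Then at least $\|G\|^4/(4\Delta(G))$ eigenvalues of $Q$ are at most $2Q(G)/\|G\|^2$.*

*Proof.* Let $\Pi$ be the spectral projection for these eigenvalues. Markov's inequality gives $\sum_a\|\Pi G^a\|^2\ge\|G\|^2/2$. The left side is $\operatorname{Tr}(\Pi\mathcal K)$, where $\mathcal K=\sum_a\langle G^a,\cdot\rangle G^a$. Since $\operatorname{Tr}\mathcal K^2=\Delta(G)$, it is at most $\sqrt{\operatorname{rank}(\Pi)\,\Delta(G)}$. ∎

**Localization at a constant scale.** Fix $\delta=1/25$.

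**Lemma 4.** *For every integer $M\ge2$ there is $\varepsilon>0$ with the following property. If $\lambda_d\le\varepsilon$, there are $s\le d$ and disjoint sets $S_0,\dots,S_s$ with $\mathcal N_{S_a}(\delta)\ge1$ for $a\ge1$ and $\mathcal N_{S_0}(\delta)\ge M(d-s)$.*

*Proof.* Set $J=8M$, $\kappa=1/(32M)$ and $\eta=1/8$. Choose an integer $k$ with $(1-\eta^2/4)^{2k}\le\kappa$. Choose $\tau>0$ with $36\tau\le\delta$ and $9A_J\tau\le\delta$. We take $\varepsilon$ sufficiently small in terms of these constants.

*Step 1: peeling.* Call $S$ *simple* if $\mathcal N_S(\delta/2)\le J$. Subsets of simple sets are simple. Start from $\Omega=V$. As long as some nonempty simple $S\subset\Omega$ satisfies $W(S,\Omega\setminus S)\le\tau h(S)$, choose one that is minimal for inclusion and remove it from $\Omega$.

Consider the moment when $S$ is removed, and let $\emptyset\ne S'\subset S$. Minimality gives
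$$W(S\setminus S',\Omega\setminus S)+W(S\setminus S',S')\ge\tau h(S\setminus S').$$
Subtracting this from the inequality satisfied by $S$,
$$W(S',\Omega\setminus S)\le\tau h(S')+W(S',S\setminus S').$$
Integrate over the level sets $S'=S\cap\{f^2>t\}$. For every $f$ we obtain
$$\sum_{x\in S,\,y\in\Omega\setminus S}W_{xy}f_x^2\le\tau\|f\mathbf 1_S\|^2+\frac12\sum_{x,y\in S}W_{xy}|f_x^2-f_y^2|.\tag{5}$$

*Step 2: distributing the dimensions.* From now on $\Omega$ is the final remainder. Together with the removed sets it partitions $V$. Write $x\sim y$ when $x$ and $y$ lie in the same part, and define
$$\mathcal I(f)=\frac12\sum_{x\sim y}W_{xy}|f_x-f_y|^2,\qquad\mathcal B(f)=\sum_{x\not\sim y}W_{xy}|f_x|^2.$$
For $f$ supported in one part, $\mathcal E(f)=\mathcal I(f)+\mathcal B(f)$.

Let $f$ be a unit vector in the span of the first $d$ eigenfunctions. Then $\mathcal I(f)\le\varepsilon$. On an edge between two parts, with $x$ removed first, use $f_x^2+f_y^2\le3f_x^2+2(f_x-f_y)^2$. Summing (5) over the removed sets and applying (2) gives
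$$\mathcal B(f)\le3\tau+3\sqrt{2\varepsilon}+2\varepsilon\le4\tau.$$
Therefore the form $\mathcal I/\varepsilon+\mathcal B/(4\tau)$ has at least $d$ eigenvalues that are at most $2$. This form is a direct sum over the parts. So there are spaces $E_S$, supported in the parts $S$ and of total dimension $d$, whose unit vectors satisfy
$$\mathcal I\le2\varepsilon,\qquad\mathcal B\le8\tau,\qquad\mathcal E\le9\tau.$$

A removed set $S$ is simple, so $\dim E_S\le J$. By Lemma 2 it supports $\dim E_S$ functions with disjoint supports and $R\le\delta$. Let $S_1,\dots,S_s$ be all these supports, and let $S_0=\Omega$. It remains to show that $\mathcal N_\Omega(\delta)\ge Mj$ when $j=\dim E_\Omega=d-s$ is positive.

*Step 3: the remainder.* Let $F$ be a frame of $E_\Omega$. Call a unit vector $u$ *heavy* if $\nu\{|\theta-u|\le\eta\}\ge\kappa$. Take a maximal family $u_1,\dots,u_b$ of heavy vectors at mutual distance at least $4\eta$.

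Suppose first that $b\ge j/4$. The functions $f_a=\alpha\chi_{u_a}(\theta)$ have disjoint supports and $\|f_a\|^2\ge\kappa$. By (4), applied to $\mathcal I$, we have $\sum_a\mathcal I(f_a)\le C\varepsilon j$. So at least $j/8$ of them satisfy $\mathcal I(f_a)\le C\varepsilon$.

The form $\mathcal I$ is the energy of the graph in which the edges between parts are replaced by loops. Lemma 1 with $\ell=1$, in that graph, yields at least $j/8$ disjoint nonempty sets $S\subset\Omega$ with $W(S,\Omega\setminus S)\le\tau h(S)$. None of them is simple, because the peeling has stopped. By (1), $\mathcal N_\Omega(\delta)\ge Jj/8=Mj$.

Suppose now that $b<j/4$. Define
$$\chi_0(\theta)=\min\Big\{1,\big(\min_a|\theta-u_a|/\eta-4\big)_+\Big\},\qquad G=\chi_0(\theta)\,F\otimes\Big(\frac{(1,\theta)}{\sqrt2}\Big)^{\otimes k},$$
with $\chi_0=1$ if $b=0$. By (3), a ball of radius $5\eta$ has mass at most $2$, so $\|G\|^2\ge j/2$. By maximality, directions with $\chi_0>0$ are not heavy. Separating the pairs at distance at most $\eta$ from the others and using (3),
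$$\Delta(G)\le\sum_{x,y}\nu_x\nu_y\,\chi_0(\theta_x)^2\langle\theta_x,\theta_y\rangle^2\Big(1-\frac{|\theta_x-\theta_y|^2}4\Big)^{2k}\le2\kappa j.$$
Since $|G|\le|F|$, we have $\mathcal B(G)\le8\tau j$. By (4), $\mathcal I(G)\le Ck\varepsilon j\le\tau j$. Lemma 3 now gives a space supported in $\Omega$, of dimension at least $j/(32\kappa)=Mj$, on which $R\le36\tau\le\delta$. ∎

**Change of scale.** For $q>0$ let $\mathbf P=q(q+\mathbf L)^{-1}$. Its Neumann series in $\mathbf D^{-1}W$ shows that it is a stochastic matrix. It is self-adjoint with spectrum in $(0,1]$. Thus $W'=\mathbf D\mathbf P$ is a graph with the same degrees as $W$, and its energy is $\mathcal E'(f)=\langle f,(I-\mathbf P)f\rangle\le\mathcal E(f)/q$.

**Lemma 5.** *Let $v=\mathbf P\mathbf 1_S$ and $\chi=(2v-1)_+$. If $f\ne0$ is supported in $S$ and $\mathcal E'(f)\le\delta\|f\|^2$, then $\chi\mathbf Pf\ne0$ and $R(\chi\mathbf Pf)\le50q$.*

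*Proof.* Normalize $\|f\|=1$ and let $g=\mathbf Pf$. The spectral theorem gives $\|g\|\le1$, $\|f-g\|^2\le\delta$ and $\mathcal E(g)\le q/4$. Since $(1-\chi)^2\le2(1-v)$,
$$\|(1-\chi)f\|^2\le2\sum_{x\in S,\,y\notin S}W'_{xy}f_x^2\le2\delta.$$
Hence $\|f-\chi g\|\le(1+\sqrt2)\sqrt\delta<1/2$, and $\|\chi g\|>1/2$.

Put $H=\sum_{x,y}W_{xy}g_x^2(v_x-v_y)^2$. We have $0\le v\le1$ and $\mathbf Lv=q(\mathbf 1_S-v)$, so $v\,\mathbf Lv\le q/4$. By Cauchy-Schwarz,
$$H=2\langle g^2,v\,\mathbf Lv\rangle-\frac12\sum_{x,y}W_{xy}(g_x^2-g_y^2)(v_x^2-v_y^2)\le\frac q2+\sqrt{8\mathcal E(g)H}.$$
It follows that $H\le q+8\mathcal E(g)\le3q$. Finally, $\mathcal E(\chi g)\le2\mathcal E(g)+4H\le25q/2$. ∎

*Proof of Theorem 2.* Take $\varepsilon$ from Lemma 4 and $q=\lambda/\varepsilon$. Then $\lambda_d(W')\le\varepsilon$, so Lemma 4 gives sets $S_0,\dots,S_s$ for $W'$. The sets $U_a=\{\mathbf P\mathbf 1_{S_a}>1/2\}$ are disjoint, since $\sum_a\mathbf P\mathbf 1_{S_a}\le1$. By Lemma 5, the linear map $f\mapsto\chi\mathbf Pf$ sends the space found in $S_a$ injectively to a space supported in $U_a$ on which $R\le50\lambda/\varepsilon$. ∎

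*Proof of Corollary 1.* Apply Theorem 2 with $M=2$ and $\lambda=\lambda_d$. If $s<d$, then $s+2(d-s)\ge d+1$, and (1) gives $\lambda_{d+1}\le2C_2\lambda_d$. The gap therefore forces $s=d$. Apply Lemma 1 to each of the $d$ functions, with $\ell=\lfloor(n-1)/d\rfloor\ge n/(2d)$. Together they take at most $d\ell+1\le n$ values, and (1) bounds $R$ on their span. ∎

## C Constructing the Prototypes

In this appendix $d\ge2$, $0<\lambda\le1/2$ and $\lambda_d\le\lambda$. Apply Theorem 2 with $M=320$. It gives $s$ functions with disjoint supports and $R\le C\lambda$. Put $j=d-s$. If $j>0$, it also gives a frame $F$ of dimension $p=320j$, supported away from these functions, with $\mathcal E(F)\le C\lambda p$. If $j=0$, the steps involving $F$ are omitted.

**Lemma 6.** *Let $G_x=\alpha_x\Phi_x$ be a random map with $|\Phi_x|\le1$, whose coordinates are grouped into blocks with disjoint supports. Suppose that $\mathbb E\,\mathcal E(G)\le pt$ for some $t>0$, and that for $x,y$ in the support of $F$,*
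$$\mathbb E|\Phi_x|^2\ge\frac45,\qquad\mathbb E\langle\Phi_x,\Phi_y\rangle^2\le4\langle\theta_x,\theta_y\rangle^2+\frac1{320d}.\tag{6}$$
*Then, for some outcome, there are $j$ orthonormal functions, each in the span of a single block, on whose span $R\le32t$.*

*Proof.* By (3) and (6), $\mathbb E(p-\|G\|^2)\le p/5$ and $\mathbb E\Delta(G)\le5p$. By Markov's inequality, with probability at least $1-\frac25-\frac14-\frac14>0$,
$$\|G\|^2\ge p/2,\qquad\Delta(G)\le20p,\qquad\mathcal E(G)\le4pt.$$
Let $Q$ be the direct sum of the restrictions of $\mathcal E$ to the spans of the blocks. By Lemma 3, at least $p/320=j$ of its eigenvalues are at most $16t$. Its eigenvectors can be chosen within blocks, and $\mathcal E\le2Q$ by (1). ∎

The second inequality in (6) only needs to be checked when $|\langle\theta_x,\theta_y\rangle|\le1/2$.

**Lemma 7 (few prototypes).** *There are $d$ nonzero functions with disjoint supports and $R\le C\lambda\log d$.*

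*Proof.* Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^p$, where $m=\lceil Cd^5\rceil$ with $C$ large. Put $\xi_a=\langle g_a,\theta\rangle$, $\beta=20\sqrt{\log m}$, and
$$\Phi^a(\theta)=\min\Big\{1,\ \beta\big(\xi_a-\max_{b\ne a}\xi_b\big)_+\Big\}.$$
At most one coordinate is nonzero, so each coordinate can be taken as a block.

Shifting one Gaussian at a time, the probability that the two largest $\xi_a$ differ by more than $w$ equals $\mathbb E\exp(-w\max_a\xi_a-w^2/2)$. By Jensen's inequality this is at least $\exp(-w\sqrt{2\log m}-w^2/2)$. The choice $w=1/\beta$ gives the first part of (6).

Let $|\langle\theta,\theta'\rangle|\le1/2$, so that $\xi_a+\xi_a'$ has variance at most $3$. With $t^2=1.8\log m$, the probability that $\theta$ and $\theta'$ select the same index is at most
$$2\,\mathbb P(\max_a\xi_a<t)+m\,\mathbb P(\xi_1+\xi_1'\ge2t)\le2e^{-cm^{0.1}/\sqrt{\log m}}+m^{-1/5}\le\frac1{320d}.$$

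Finally, let $\theta$ move at unit speed along a great circle. Then $|\dot\Phi|\le\beta|\langle g_a-g_b,\dot\theta\rangle|$ almost everywhere, where $a,b$ are the two leading indices. Since $\dot\theta\perp\theta$, these indices are independent of the variables $\langle g_i,\dot\theta\rangle$. Hence $\mathbb E|\dot\Phi|^2\le2\beta^2$, and integration gives $\mathbb E|\Phi(\theta)-\Phi(\theta')|^2\le5\beta^2|\theta-\theta'|^2$.

By (4), Lemma 6 applies with $C\lambda\log d$ in the role of its parameter $t$. It supplies the missing $j$ functions. ∎

**Lemma 8 (many prototypes).** *There is a universal constant $C'\ge1$ such that, for every integer $k\ge1$, some partition $\pi$ satisfies*
$$\log|\pi|\le C'(k+\log d)\,d^{1/k}\log(1/\lambda),\qquad\lambda_d(W^\pi)\le Ck\lambda.$$

*Proof.* Let $r=\lceil C_0kd^{1/k}\rceil$, with $C_0$ a large constant, and let $\zeta=\sqrt{\lambda k/r}\le1/20$. We encode directions and lengths separately.

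For the directions, let $\Gamma$ be an $r\times p$ matrix of independent $N(0,1/r)$ entries and put $\omega_x=\Gamma\theta_x/|\Gamma\theta_x|$. Round $\omega_x$ to a point $\tilde\omega_x$ of a fixed $\zeta$-net of the unit sphere of $\mathbb R^r$, of size at most $(3/\zeta)^r$.

For the lengths, round $\alpha_x>0$ down to an integer power $\tilde\alpha_x$ of $e^\zeta$. Tile $\mathbb R$ by intervals $I_i$ of length $20$, with a uniform random shift. Put $\psi^i(t)=\min\{1,\operatorname{dist}(t,\mathbb R\setminus I_i)\}$. The vector-valued map $\psi$ is $1$-Lipschitz and has at most one nonzero coordinate. Define
$$G_x=\tilde\alpha_x\,\psi(\log\tilde\alpha_x)\otimes\tilde\omega_x^{\otimes k},$$
with $G_x=0$ if $\alpha_x=0$. The blocks are indexed by the intervals. Each block takes at most $(21/\zeta)(3/\zeta)^r$ nonzero values.

*Condition (6).* The first part holds because $0.9e^{-2\zeta}\ge4/5$. For the second, Gaussian concentration gives $\big\||\Gamma u|-1\big\|_{L^{2k}}\le C\sqrt{k/r}$ for unit $u$. Apply this to $\theta_x$, $\theta_y$ and the direction of $\theta_x-\theta_y$. It follows that $|\omega_x-\omega_y|-|\theta_x-\theta_y|$ has $L^{2k}$ norm at most $C\sqrt{k/r}$. Since $\zeta\le\sqrt{k/r}$, so does
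$$\Xi=\langle\tilde\omega_x,\tilde\omega_y\rangle-\langle\theta_x,\theta_y\rangle.$$
For $|\langle\theta_x,\theta_y\rangle|\le1/2$ we deduce
$$\mathbb E\langle\tilde\omega_x,\tilde\omega_y\rangle^{2k}\le(2\langle\theta_x,\theta_y\rangle)^{2k}+\mathbb E(2\Xi)^{2k}\le4\langle\theta_x,\theta_y\rangle^2+(Ck/r)^k.$$
The last term is at most $1/(320d)$ when $C_0$ is large.

*Energy.* Let $G^0$ be the same map without either rounding. When $\theta$ moves at unit speed along a great circle, $\mathbb E|\dot\omega|^2=(r-1)/(r-2)\le2$. Hence $\mathbb E|\omega_x-\omega_y|^2\le5|\theta_x-\theta_y|^2$.

For unit vectors, $|\omega^{\otimes k}-\omega'^{\otimes k}|^2\le k|\omega-\omega'|^2$. Also, $\alpha\mapsto\alpha\psi(\log\alpha)$ is $2$-Lipschitz. Therefore
$$|G_x^0-G_y^0|\le2|\alpha_x-\alpha_y|+\sqrt{k\alpha_x\alpha_y}\,|\omega_x-\omega_y|,\qquad|G_x-G_x^0|\le3\sqrt k\,\zeta\alpha_x.$$
Using $\mathcal E\le2\|\cdot\|^2$ for the rounding error, we obtain $\mathbb E\,\mathcal E(G)\le Ck\,\mathcal E(F)+Ck\zeta^2p\le Ck\lambda p$.

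*Counting values.* Lemma 6 gives $j$ functions, which involve at most $d$ blocks. Apply Lemma 1 with $\ell=\lceil\lambda^{-1/2}\rceil$ to the other $s$ functions. By (1), we have a $d$-dimensional space on which $R\le Ck\lambda$. Its functions are constant on the parts of a partition of size at most
$$1+d\ell+d(21/\zeta)(3/\zeta)^r.$$
Since $\log(3/\zeta)\le C(1+k^{-1}\log d)\log(1/\lambda)$, this is the stated bound. ∎

*Proof of Theorem 1(i).* Apply Lemma 1 with $\ell=\lfloor(n-1)/d\rfloor$ to the functions of Lemma 7. As in Corollary 1,
$$\lambda_d^{(n)}\le C\Big(\frac dn\sqrt{\lambda\log d}+\lambda\log d\Big).$$
This proves the claim when $\mu$ is below any fixed constant.

For larger $\mu$, put $u=\log(\mu/(4C'))$. We may assume that $u\ge\max\{1,\frac12\log(2+\mu)\}$. Take $k=\lceil\log d/u\rceil$. Then $k+\log d\le4\log d$ and $d^{1/k}\le e^u$, so the partition of Lemma 8 has at most $n$ parts. Moreover, $k\le1+2\log d/\log(2+\mu)$. ∎

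*Proof of Corollary 2.* Consider the thresholds $\lambda=2^{-i}$ for $1\le i\le\lceil\log_2(1/\lambda_*)\rceil$. For each one, apply Lemma 8 to the largest index $j\le d$ with $\lambda_j\le\lambda$, provided that this index is at least $2$. Take the common refinement of the resulting partitions, and refine it to $d$ parts if it has fewer.

If $\lambda_j\le1/2$, some threshold lies between $\max(\lambda_j,\lambda_*)$ and twice this number, which gives the claim. If $\lambda_j>1/2$, use $\lambda_j(W^\pi)\le2$. ∎

## D Lower Bounds

### D.1 Spanning forests

*Proof of Theorem 3.* Replace the graph by a coarsening that attains $\Lambda_d^{(n)}$. The claimed bound increases with $n$, so we may assume that the graph has exactly $n$ vertices.

Give a spanning forest $\mathcal F$ the weight $w(\mathcal F)=\prod_{e\in\mathcal F}W_e\prod_Sh(S)$, where $S$ runs over its components. Let $a_k$ be the total weight of the forests with $k$ components. The matrix-forest theorem [20] states that
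$$\det(\mathbf D-W+q\mathbf D)=\sum_ka_kq^k.$$
Hence $a_k=\det\mathbf D\cdot e_{n-k}$, where $e_i$ is the $i$-th elementary symmetric polynomial of $\lambda_1,\dots,\lambda_n$. If $a_k=0$, the graph has more than $k$ components and $\mathrm{Ncut}_k=0$. Assume $a_k>0$.

Adding an edge $e$ between components $S$ and $S'$ multiplies $w(\mathcal F)$ by $W_e(1/h(S)+1/h(S'))$. The sum of these factors over all such edges is $\sum_S\phi(S)$. Each forest with $k-1$ components is obtained in $n-k+1$ ways. Therefore
$$\mathrm{Ncut}_k\le\frac1{a_k}\sum_{\mathcal F}w(\mathcal F)\sum_S\phi(S)=(n-k+1)\frac{e_{n-k+1}}{e_{n-k}},$$
where $\mathcal F$ runs over the forests with $k$ components.

A set of $n-k+1$ indices contains at least $d-k+1$ of the first $d$. Comparing monomials gives $(d-k+1)e_{n-k+1}\le(\lambda_1+\dots+\lambda_d)\,e_{n-k}$, which completes the proof. ∎

### D.2 The logarithmic Sobolev inequality

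Let $\gamma$ be the standard Gaussian measure. Let $P_t$ be the Ornstein-Uhlenbeck semigroup, with generator $\mathcal L=\sum_i(\partial_i^2-x_i\partial_i)$.

*Proof of Theorem 4.* Put $\rho_s=P_s(GG^\top)$ and $\sigma^2=1-e^{-2s}$. Fix $s>0$ and $x$. Write $\mathbb E'$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the expectation, inner product and norm under $N(e^{-s}x,\sigma^2I)$.

Choose coordinates in $\mathbb R^d$ that diagonalize $\rho_s(x)$, with eigenvalues $p_a$. Coordinates of $G$ with $p_a=0$ vanish identically and are discarded. The others are $G_a=\sqrt{p_a}\,e_a$, with the functions $e_a$ orthonormal. Set
$$c_{iab}=\langle\partial_iG_a,e_b\rangle,\qquad K'=\mathbb E'\|\nabla G\|_F^2,\qquad B'=\mathbb E'|G|\,\|\nabla G\|_*.$$
Bessel's inequality gives $\sum c_{iab}^2\le K'$. The main estimate is
$$\sum_{i,a,b}c_{iab}^2\sqrt{p_b/p_a}\le B'/\sigma+K'.\tag{7}$$

*Proof of (7).* For each point $y$, define the function $f_y=\sum_be_b(y)G_b$ and the matrix $Y(y)_{ai}=\langle\partial_ie_a,f_y\rangle$. The left side of (7) equals $\mathbb E'_y\operatorname{Tr}\big(\nabla G(y)^\top Y(y)\big)$. Orthonormality gives
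$$\|f_y\|=|G(y)|,\qquad\mathbb E'_y\|\nabla f_y\|^2=K'.$$
The Gaussian adjoint of a directional derivative satisfies $[\partial_v,\partial_v^*]=|v|^2/\sigma^2$. By Bessel's inequality,
$$|Y(y)v|^2\le\|\partial_v^*f_y\|^2=\sigma^{-2}|G(y)|^2|v|^2+\|\partial_vf_y\|^2.$$
By Weyl's monotonicity theorem, the ordered singular values of $Y(y)$ are at most $|G(y)|/\sigma+b_i$, where $b_i\ge0$ and $\sum_ib_i^2=\|\nabla f_y\|^2$. Von Neumann's trace inequality then yields
$$\operatorname{Tr}\big(\nabla G(y)^\top Y(y)\big)\le\sigma^{-1}|G(y)|\,\|\nabla G(y)\|_*+\|\nabla G(y)\|_F\|\nabla f_y\|.$$
Averaging over $y$ and applying Cauchy-Schwarz proves (7).

*Entropy dissipation.* We have $(\partial_i\rho_s)_{ab}=e^{-s}(\sqrt{p_b}\,c_{iab}+\sqrt{p_a}\,c_{iba})$. For $z>0$ and $A\ge1$,
$$\frac{z\log z}{z-1}\le1+\log_+z\le1+2\log A+\frac{2\sqrt z}A.$$
Use this with $z=p_b/p_a$, extending divided differences by continuity. With (7), it gives
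$$I_s(x):=\sum_{i,a,b}(\partial_i\rho_s)_{ab}^2\,\frac{\log p_a-\log p_b}{p_a-p_b}\le4e^{-2s}\Big[(1+2\log A)K'+\frac2A\Big(\frac{B'}\sigma+K'\Big)\Big].$$
Choose $A=(1+B/K)/\sigma$ and average over $x\sim\gamma$:
$$\mathbb EI_s\le4Ke^{-2s}\big[3+2\log(1+B/K)-\log(1-e^{-2s})\big].\tag{8}$$

For $\epsilon>0$, let $\varphi(\rho)=\operatorname{Tr}[(\rho+\epsilon I)\log(\rho+\epsilon I)]$. Integrate by parts and use the derivative formula for the matrix logarithm. This shows that $-\frac d{ds}\mathbb E\varphi(\rho_s)$ equals $\mathbb EI_s$ with each $p_a$ replaced by $p_a+\epsilon$ in the divided differences. That replacement only decreases them. Thus
$$\mathbb E\varphi(GG^\top)-\varphi(\rho)\le\int_0^\infty\mathbb EI_s\,ds\le8K+4K\log(1+B/K),$$
by (8). Let $\epsilon\to0$. ∎

### D.3 The extremal graph

Fix $d\ge2$ and $0<\lambda\le\log^{-2}(4d)$. Let $X,X'$ be standard Gaussian vectors in $\mathbb R^d$ with correlation $e^{-\lambda}$. Take a finite partition of $\mathbb R^d$ into cells of positive measure. Give two cells $S,S'$ the weight $\mathbb P(X\in S,X'\in S')$.

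Functions on this graph are step functions on Gaussian space, and $\mathcal E(f)=\langle f,(I-P_\lambda)f\rangle_\gamma$. Linear functions have Rayleigh quotient $1-e^{-\lambda}<\lambda$. Approximating them in $L^2(\gamma)$, we can choose the cells so that $\lambda_d\le\lambda$. We fix such a graph.

**Lemma 9.** *For all $n>d$, this graph satisfies $\Lambda_d^{(n)}\ge c\,\frac dn\sqrt{\lambda\log d}$.*

*Proof.* Borell's theorem [21] states that, among sets $S$ of a given Gaussian measure, half-spaces maximize $\mathbb P(X\in S,X'\in S)$. Consider a half-space $\{x_1>b\}$ of measure $w\le1/2$, so that $b\ge0$. Write $X_1'=e^{-\lambda}X_1+\sigma\xi$, where $\xi$ is an independent standard Gaussian and $\sigma^2=1-e^{-2\lambda}\ge\lambda$.

The pair leaves the half-space whenever $b<X_1\le b+\sigma$ and $\xi\le-1$. The Gaussian hazard rate on $[b,\infty)$ is at least $c\sqrt{\log(1/w)}$. Hence every set of measure $w\le1/2$ has
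$$\phi(S)\ge c\min\big\{1,\sqrt{\lambda\log(1/w)}\big\}.$$

Take $k=\lfloor d/2\rfloor+1$. In a partition into $k$ parts, the $\lfloor k/2\rfloor$ lightest parts have measure at most $2/(k+2)$. Since $\lambda\log d\le1$, we obtain $\mathrm{Ncut}_k\ge cd\sqrt{\lambda\log d}$. Theorem 3 gives $\mathrm{Ncut}_k\le2n\Lambda_d^{(n)}$. ∎

**Lemma 10.** *For all $n>d$, this graph satisfies $\Lambda_d^{(n)}\ge c\lambda\big(1+\log d/\log(2+\mu)\big)$.*

*Proof.* Put $K=\Lambda_d^{(n)}/\lambda$. All eigenvalues but the first are at least $1-e^{-\lambda}$, so $K\ge1/4$. If $K\sqrt\lambda>1/4$, then $K\ge\frac14\log(4d)$ and we are done. Assume $K\sqrt\lambda\le1/4$.

*Smoothing.* Rescale the first $d$ eigenfunctions of an optimal coarsening to obtain $F:\mathbb R^d\to\mathbb R^d$ with $\mathbb EFF^\top=I/d$ and $\mathcal E(F)=K\lambda$. This map takes values $z_l$ on at most $n$ sets $S_l$ of positive measure. Let $F_i$ be its Hermite component of degree $i$. Since $(1-e^{-it})/t$ is nonincreasing in $t$,
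$$\sum_i(1-e^{-it})\|F_i\|^2\le Kt\qquad(t\ge\lambda).$$
Put $G_t=P_tF$. The inequalities $z^2e^{-2z}\le ze^{-z}\le1-e^{-z}$ give, for $t\ge\lambda$,
$$1-\|G_t\|^2\le2Kt,\qquad\mathbb E\|\nabla G_t\|_F^2\le K,\qquad\|\mathcal LG_t\|^2\le K/t.\tag{9}$$

*Choosing a scale.* Let $p_l=P_t\mathbf 1_{S_l}$, and define
$$H_t=-\sum_lp_l\log p_l\in[0,\log n],\qquad J_t=\sum_l\frac{|\nabla p_l|^2}{p_l}.$$
Direct differentiation gives
$$(\partial_t-\mathcal L)H_t=J_t,\qquad(\partial_t+\mathcal L)|G_t|^2=4\langle G_t,\mathcal LG_t\rangle+2\|\nabla G_t\|_F^2\ge-4|G_t|\,|\mathcal LG_t|.$$
For $t\in[\lambda,\sqrt\lambda]$, Cauchy-Schwarz bounds each spatial derivative of $p_l$ by a constant times $\sqrt{p_l}$. This justifies integrating by parts in space and time. With (9), we find
$$\int_\lambda^{\sqrt\lambda}\mathbb E\,|G_t|^2J_t\,dt\le\log n\,\Big(1+4\int_0^{\sqrt\lambda}\sqrt{K/t}\,dt\Big)\le5\log n.$$
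Put $m=\log n/\log(1/\lambda)$. Since $\int_\lambda^{\sqrt\lambda}dt/t=\frac12\log(1/\lambda)$, some $t\in[\lambda,\sqrt\lambda]$ satisfies $t\,\mathbb E|G_t|^2J_t\le10m$. Fix this $t$ and write $G=G_t$.

*The nuclear norm.* Since $\sum_l\nabla p_l=0$, we have $\nabla G=\sum_l(z_l-G)\nabla p_l^\top$. By Cauchy-Schwarz,
$$\|\nabla G\|_*\le\Big(\sum_lp_l|z_l-G|^2\Big)^{1/2}J_t^{1/2}.$$
The sum in parentheses has expectation $1-\|G\|^2\le2Kt$. Hence $\mathbb E|G|\,\|\nabla G\|_*\le\sqrt{20Km}$.

*The entropy.* The matrix $\rho=\mathbb EGG^\top$ satisfies $\rho\preceq I/d$ and $\operatorname{Tr}\rho\ge1/2$. Thus $-\operatorname{Tr}(\rho\log\rho)\ge\frac12\log d$, and Theorem 4 gives
$$\tfrac12\log d-e^{-1}\le8K+4K\log\big(1+\sqrt{20m/K}\big).$$
Put $u=\log d/K$, so that $m/K=\mu u$. Since $K\ge1/4$,
$$u\le C\log(2+\mu u)\le C\log(2+\mu)+C\log(1+u).$$
The last term is at most $u/2$ plus a constant. Therefore $u\le C\log(2+\mu)$. Together with $K\ge1/4$, this proves the lemma. ∎

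*Proof of Theorem 1(ii).* The graph does not depend on $n$. Adding the bounds of Lemmas 9 and 10 gives $\Lambda_d^{(n)}\ge c\,\Psi(n,d,\lambda)$ for all $n>d$. ∎
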